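# Finite Termination of the Distributed Kaczmarz Algorithm on Generic Overdetermined Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed Kaczmarz algorithm solves $k$ linear equations in $d$ unknowns that are stored at the vertices of a rooted tree. Borgard et al. accelerated it with "admissible" relaxation parameters larger than 2. We ask how far fixed parameters can take this acceleration. If $k\ge d+1$ and the tree has height at least two, then almost every real matrix has real parameters for which the spectral radius is zero. On a complete binary tree with $k\ge 64d$, positive parameters give termination in $O(1+d^2/k)$ iterations. This holds for almost every matrix with positive entries, for almost every matrix after reordering its rows, and with high probability for Gaussian rows of any nonsingular covariance. The iteration count is optimal up to a factor $O(\log k)$. In contrast, on a tree of height $h$ with $d\le k\le d^2/(20(h+1))$, there are systems of every condition number $\kappa$ for which all admissible parameters give spectral radius at least $1-O(d^6/\kappa^2)$. The parameters we construct depend on the whole matrix and may be very large.

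## 1. Introduction

Let $Ax=b$ be a system of $k$ equations $a_v^Tx=b_v$ in $d$ unknowns. The method of Kaczmarz [8] visits one equation at a time and replaces the current estimate $x$ by

$$x+\omega\,\frac{b_v-a_v^Tx}{\|a_v\|^2}\,a_v, \tag{1}$$

where $\omega$ is a relaxation parameter. Hegde, Keinert and Weber [4] placed the equations at the vertices of a rooted tree. Their algorithm applies (1) along every path from the root to a leaf and averages the results.

Borgard, Harding, Duba, Makdad, Mayfield, Tuggle and Weber [2] gave each vertex its own parameter $\omega_v$. They proved convergence under an admissibility condition that allows $\omega_v>2$ in subnetworks at the bottom of the tree. They also lowered the spectral radius numerically by tuning two such parameters.

Their work raises two questions. How small can the spectral radius become when all the parameters are tuned? How much is lost by requiring admissibility?

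### 1.1. Main Results

Throughout, $A$ is real, $d\ge2$, and the parameters are the same in every iteration. We say that the algorithm *terminates in $m$ iterations* if its iteration matrix $P$ satisfies $P^m=0$. It then solves every consistent system $Ax=b$ exactly in $m$ iterations, from every initial vector.

First, one redundant equation suffices for termination. Suppose that the tree has height at least two and $k\ge d+1$. For almost every $A$, the characteristic polynomial of $P$ can be prescribed arbitrarily by real, possibly negative, parameters (Corollary 2.7). Neither hypothesis can be dropped (Proposition 4.4). If $2\le c\le d$ and the tree has $c$ disjoint subtrees with at least $d$ leaves each, then $\lceil d/c\rceil$ iterations suffice (Theorem 2.6).

Second, the parameters can be taken positive under a sign condition on triples of rows (Lemma 3.1). On a complete binary tree with $k\ge64d$, this gives termination in $\lceil 128d^2/k\rceil$ iterations for the three classes of matrices in the abstract (Theorem 3.3). The condition number plays no role.

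Third, on a tree of height $h$, almost every $A$ needs at least $d^2/(2k(h+1))$ iterations to terminate, for all weights and real parameters (Theorem 4.2). This is sharp up to a constant on a family of trees of height two. It is sharp up to a logarithm on complete binary trees with $k\ge 64d$.

Finally, admissible parameters cannot do this unless the system is very redundant. When $k(h+1)\le d^2/20$, we give random systems on which they cannot improve the order $\kappa^{-2}$ of the gap $1-\rho(P)$ (Theorem 5.2). On a complete binary tree with $k>256d^2$, however, admissible parameters give $P=0$ for the same three classes of matrices (Corollary 5.4).

These results describe the limits of parameter tuning. Our parameters depend on all of $A$, though not on $b$. We prove no upper bound on their size and make no claim of numerical stability.

### 1.2. Notation

Let $T$ be a tree with root $r$, vertex set $V$ and $|V|=k$. We write $u\preceq v$ if $u$ lies on the path from $r$ to $v$, and $u\prec v$ if also $u\neq v$. Two vertices are *incomparable* if neither precedes the other. The height $h$ is the largest number of edges on a path from $r$. The letter $\ell$ always denotes a leaf.

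The edges carry positive weights, which sum to 1 over the children of each non-leaf vertex. For $u\preceq v$, let $w(u,v)$ be the product of the weights from $u$ to $v$, and put $w_v=w(r,v)$. Thus $w_v=\sum_{\ell\succeq v}w_\ell$.

Let $\mathcal B_T$ be the algebra of real $V\times V$ matrices $B$ with $B_{vu}=0$ unless $u\preceq v$. Its dimension is

$$p(T)=\#\{(u,v):u\preceq v\},\qquad k\le p(T)\le k(h+1).$$

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\rho$ for the spectral radius. The condition number $\kappa$ is the ratio of the extreme singular values of $A$. Inequalities between symmetric matrices are in the positive semidefinite order. "Almost every" refers to Lebesgue measure on $\mathbb R^{k\times d}$.

### 1.3. The Algorithm and Its Iteration Matrix

In one iteration, the root applies (1) with parameter $\omega_r$ to the current estimate. Every other vertex $v$ applies (1) with parameter $\omega_v$ to the output of its parent. The next estimate is the average of the leaf outputs with weights $w_\ell$.

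It is convenient to use the scaled parameters $t_v=\omega_v/\|a_v\|^2$ and to put $P_v=I-t_va_va_v^T$. In all products of these matrices, vertices nearer the root act first. Define

$$U_v=\prod_{u\prec v}P_u,\qquad D_v=\sum_{\ell\succeq v}w(v,\ell)\prod_{v\prec u\preceq \ell}P_u,\qquad P=\sum_\ell w_\ell P_\ell U_\ell .$$

Thus $U_v$ describes the network above $v$, and $D_v$ describes the network below $v$. One iteration is an affine map with linear part $P$, and it fixes every solution of $Ax=b$.

Let $W=\operatorname{diag}(w_v)$ and $\Theta=\operatorname{diag}(t_v)$. Let $L_{vu}=a_v^Ta_u$ if $u\prec v$, and $L_{vu}=0$ otherwise. The first identity below is a form of the SOR representation in [2, 4].

**Lemma 1.1.** *We have*

$$I-P=A^TBA,\qquad B=W(I+\Theta L)^{-1}\Theta\in\mathcal B_T. \tag{2}$$

*If $g_1,\dots,g_c$ are pairwise incomparable and $P_0$ is obtained from $P$ by setting every $t_{g_i}=0$, then*

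$$P=P_0-\sum_{i=1}^c w_{g_i}t_{g_i}\,(D_{g_i}a_{g_i})\,(a_{g_i}^TU_{g_i}). \tag{3}$$

*Proof.* Given $x$, put $y_v=t_va_v^TU_vx$. Then $P_vU_vx=x-\sum_{u\preceq v}y_ua_u$. Hence $y=\Theta(Ax-Ly)$ and $Px=x-A^TWy$. Since $\Theta L$ is a nilpotent element of $\mathcal B_T$, this proves (2).

The leaves below $g_i$ contribute $w_{g_i}D_{g_i}P_{g_i}U_{g_i}$ to $P$, and no leaf lies below two of the $g_i$. This proves (3). ∎

### 1.4. Subnetworks and Hubs

In [2], one selects disjoint subnetworks that are closed under taking descendants and together contain all the leaves. The parameters are *admissible* if two conditions hold:

1. $\omega_v\in(0,2)$ outside the subnetworks.
2. The iteration matrix of each subnetwork has norm less than 1 on the span of its rows.

Admissible parameters satisfy $\|P\|\le1$ [2, Lemma 1.2]. Our lower bound for them uses only this property.

Our construction puts a very large parameter on the vertex just above a subnetwork.

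**Definition 1.** Let $g_1,\dots,g_c$ be pairwise incomparable vertices, with $1\le c\le d$, and let $G_i=\{v:g_i\prec v\}$. These vertices form a *family of hubs* if either

1. $c=1$ and $G_1$ has at least $d$ vertices, two of which are comparable; or
2. $c\ge2$ and every $G_i$ contains at least $d$ leaves.

Given such a family, put $G=\bigcup_iG_i$ and $V'=V\setminus\{g_1,\dots,g_c\}$. For $t\in\mathbb R^{V'}$ and $v\in G_i$, define

$$\eta_v=a_v^T\Big(\prod_{g_i\prec u\prec v}P_u\Big)a_{g_i}.$$

The computation in Lemma 1.1 gives

$$D_{g_i}a_{g_i}=a_{g_i}-\sum_{v\in G_i}w(g_i,v)\,t_v\eta_v\,a_v. \tag{4}$$

**Definition 2.** A vector $t\in\mathbb R^{V'}$ is *balanced* for $A$ if $D_{g_i}a_{g_i}=0$ for every $i$ and $\eta_v\ne0$ for every $v\in G$.

At a balanced vector, each subnetwork cancels the step taken at its hub, however long that step is. We will combine a slight imbalance with a very large hub parameter. The vectors $t_{g_i}D_{g_i}a_{g_i}$ in (3) can then be chosen freely.

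### 1.5. Related Work

Parameters larger than 2 were observed to work on trees in [4] and were justified in [2]. They also occur in randomized methods with averaging [13, 14]. For the classical cyclic method, Yu and Diakonikolas [19] recently gave tight convergence bounds. These works give linear rates that depend on the matrix.

Termination is known for special matrices, such as those with orthogonal rows [4, 19]. Ishiwata and Muroya [6] obtain spectral radius zero for SOR with several parameters on tridiagonal matrices. A subnetwork consisting of leaves has iteration matrix zero, for some nonnegative parameters, exactly when its rows form a scalable frame [9]. Friedland [3] showed that multiplication by a *complex* diagonal matrix can assign any spectrum to a matrix with nonzero principal minors.

Our construction borrows two ideas from control theory. Lemma 2.1 is the classical deadbeat observer, together with Ackermann's formula [7, 11]. Perturbing a degenerate feedback law is the "dependent compensator" method of Wang [16], Rosenthal, Schumacher and Willems [15], and Leventides and Karcanias [10]. See [17] for decentralized feedback, and [5] for another use of feedback in linear solvers.

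The genericity theorems in that literature do not apply directly here. In (2), the input matrix $A^T$, the output matrix $A$ and the coupling $L$ are all determined by $A$, and on a star the conclusion is false. We prove the required nondegeneracy within this structured family. We also control the signs of the parameters and the number of iterations. The counting argument in Section 5 follows the method of Warren [18].

## 2. Finite Termination

Fix a weighted tree and a family of hubs, and put $m=\lceil d/c\rceil$. We reach Theorem 2.6 through a series of lemmas.

For $P_0\in\mathbb R^{d\times d}$ and $C\in\mathbb R^{c\times d}$, stack the matrices $C,CP_0,CP_0^2,\dots$ vertically. Let $\Delta$ be the determinant of the first $d$ rows.

**Lemma 2.1.** *On the set where $\Delta\neq0$, there is a smooth function $F=F(P_0,C)\in\mathbb R^{d\times c}$ with $(P_0-FC)^m=0$. If $c=1$ and $\chi$ is a monic real polynomial of degree $d$, there is also a smooth $F$ for which $P_0-FC$ has characteristic polynomial $\chi$.*

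*Proof.* Let $C_i$ be row $i$ of $C$. The first $d$ rows are $C_iP_0^j$ with $0\le j<m_i$, where

$$m=m_1\ge\dots\ge m_c\ge\max(m-1,1).$$

Let $y_i$ satisfy $C_iP_0^{m_i-1}y_i=1$ and be annihilated by the other $d-1$ rows. Then $CP_0^jy_i=0$ for $j\le m_i-2$. The matrix $\Gamma$ with columns $CP_0^{m_i-1}y_i$ is triangular with unit diagonal. Set

$$F=\big(P_0^{m_1}y_1,\dots,P_0^{m_c}y_c\big)\Gamma^{-1}.$$

Then $P_0-FC$ acts by

$$y_i\mapsto P_0y_i\mapsto\dots\mapsto P_0^{m_i-1}y_i\mapsto0 .$$

The last nonzero vectors of these chains are independent, because $\Gamma$ is invertible. Hence all $d$ vectors in the chains are independent, and $(P_0-FC)^m=0$.

If $c=1$, take $F=\chi(P_0)y_1$ instead. In the same basis, $P_0-FC$ is the companion matrix of $\chi$. ∎

From now on, $P_0$ is as in (3), and $C$ has rows $a_{g_i}^TU_{g_i}$. Thus $\Delta=\Delta(A,t)$ is a polynomial in $A$ and $t\in\mathbb R^{V'}$.

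We will use the coordinates $\gamma_v=t_v\eta_v$ for $v\in G$ and $\gamma_v=t_v$ for $v\in V'\setminus G$. For $v\in G_i$, the inverse transformation is

$$\eta_v=a_v^T\Big(a_{g_i}-\sum_{g_i\prec u\prec v}\gamma_ua_u\Big),\qquad t_v=\gamma_v/\eta_v. \tag{5}$$

So $t\mapsto\gamma$ is a diffeomorphism between the open sets on which no $\eta_v$ vanishes.

**Lemma 2.2.** *Suppose that the rows in each $G_i$ span $\mathbb R^d$, that $t^0$ is balanced, and that $\Delta(A,t^0)\ne0$. Let $F$ be either function from Lemma 2.1. Then there are $t\in\mathbb R^{V'}$ arbitrarily close to $t^0$, and positive parameters at the hubs, for which $P=P_0-F(P_0,C)\,C$.*

*Proof.* Let $Y(t)$ be the matrix with columns $D_{g_i}a_{g_i}$. By (4), it is a surjective affine function of $\gamma$. Hence $Y(t^0)=0$, and the derivative of $Y$ at $t^0$ is surjective. By the implicit function theorem, the equation

$$Y(t)=\varepsilon\,F\big(P_0(t),C(t)\big)$$

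has solutions for all small $\varepsilon>0$, and they can be chosen to tend to $t^0$ as $\varepsilon\to0$. Put $t_{g_i}=1/(\varepsilon w_{g_i})$. Then (3) gives $P=P_0-\varepsilon^{-1}YC=P_0-FC$. ∎

We must now show that balancing does not force $\Delta=0$. One example in each case of Definition 1 will suffice.

**Lemma 2.3.** *If $c\ge2$, there are a matrix $A$ and a balanced $t$ with $\Delta(A,t)\neq0$.*

*Proof.* Put $a_{g_i}=e_i$ and

$$S=\sum_{j=1}^{d-c}\big(e_je_{j+c}^T+e_{j+c}e_j^T\big).$$

Let $S_2$ be the term with $j=1$, or zero if $c=d$. Let $S_1=S-S_2$, and let $S_i=0$ for $i>2$. Then $S_ie_i=0$ for all $i$. For small $\delta>0$, the matrix $H_i=I+\delta S_i/w_{g_i}$ is positive definite and fixes $e_i$.

Take an orthonormal basis $f_1,\dots,f_d$ whose vectors have no zero coordinates. Assign the rows $H_i^{1/2}f_j$ to $d$ leaves of $G_i$, with $t_\ell=1/w(g_i,\ell)$. Give the other vertices of $G_i$ the row $e_i$. Set all remaining parameters to zero, and choose the remaining rows arbitrarily.

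Then $D_{g_i}=I-H_i$ annihilates $e_i$. Each $\eta_v$ equals 1 or some $f_j^Te_i$, so $t$ is balanced. Moreover,

$$P_0=\Big(1-\sum_iw_{g_i}\Big)I-\delta S .$$

For $i+jc\le d$, the row $e_i^TP_0^j$ equals $(-\delta)^je_{i+jc}^T$ plus a combination of earlier coordinate rows. So $\Delta$ is the determinant of a triangular matrix with nonzero diagonal. ∎

**Lemma 2.4.** *If $c=1$, there are a matrix $A$ and a balanced $t$ with $\Delta(A,t)\neq0$.*

*Proof.* Write $g=g_1$, $D=D_g$ and $\hat w_v=w(g,v)$. Choose a leaf $\ell$ whose parent $u$ lies in $G_1$. Choose a set $Z$ of $d-2$ further vertices of $G_1$, and set all parameters outside $Z\cup\{u,\ell\}$ to zero.

Then $C=a_g^T$ and $P_0=(1-w_g)I+w_gD$. By Vandermonde's formula, $\Delta\ne0$ if $D$ has $d$ distinct real eigenvalues and no eigenvector orthogonal to $a_g$. We arrange this first in a plane and then by perturbation.

*The plane.* Label the standard basis as $e_1,e_2,(e_z)_{z\in Z}$, and let $E=\operatorname{span}(e_1,e_2)$. With $\theta=1/\hat w_u\ge1$, set

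$$a_u=2e_1+e_2,\quad a_\ell=e_1+e_2,\quad t_u=\frac{\theta}{2},\quad t_\ell=\frac1{(3\theta-1)\hat w_\ell}.$$

Then $a_\ell^TP_ue_1=1-3\theta\neq0$. The restriction of $I-\hat w_ut_ua_ua_u^T-\hat w_\ell t_\ell a_\ell a_\ell^TP_u$ to $E$ is

$$D_E=\begin{pmatrix}0&\nu\\0&\mu\end{pmatrix},\qquad \mu=1-\frac1{6\theta-2},\quad \nu=\mu-\frac32 .$$

Note that $\mu,\nu\ne0$ and $0<1-\mu<\hat w_u$.

*The perturbation.* Choose distinct real numbers $\lambda_z\notin\{0,1,\mu\}$, and set

$$a_z=e_z+\delta a_\ell,\qquad t_z=(1-\lambda_z)/\hat w_z\qquad(z\in Z).$$

At $\delta=0$, the matrix $D$ equals $D^0=D_E\oplus\operatorname{diag}(\lambda_z)$, which has distinct real eigenvalues.

The function $\det D$ is even in $\delta$, as one sees by reflecting in $E$. It is also affine in $t_\ell$. Its slope at $\delta=0$ is nonzero, because it vanishes at our value of $t_\ell$ and equals $-\frac32\prod_z\lambda_z$ at $t_\ell=0$. We may therefore change $t_\ell$ by $O(\delta^2)$ so that $D$ remains singular. Let $a_g=e_1+O(\delta)$ span its kernel.

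Apply (3), in the subtree rooted at $g$, to one vertex $z$ at a time. Differentiating gives

$$D=D^0-\delta\sum_{z\in Z}(1-\lambda_z)\big(e_za_\ell^TU_z^0+D_z^0a_\ell e_z^T\big)+O(\delta^2), \tag{6}$$

where the superscript 0 denotes the value at $\delta=0$. Here we used that $U_z^0$ and $D_z^0$ are block diagonal in the same way as $D^0$, and fix $e_z$. Define

$$\xi_z=a_\ell^TU_z^0e_1,\qquad D_z^0a_\ell=\alpha_ze_1+\beta_ze_2.$$

These numbers do not depend on the choice of the $\lambda$'s.

On $E$, the matrix $U_z^0$ acts as $I$ or as $P_u$. Hence $\xi_z\in\{1,1-3\theta\}$ is nonzero. If $z\prec u$, then $D_z^0$ acts on $E$ as $I-(I-D_E)/\hat w_z$, so $\beta_z=1-(1-\mu)/\hat w_z>0$. Otherwise it acts as $I$, and $\beta_z=1$.

*The eigenvectors.* Let $x_z=e_z+O(\delta)$ be an eigenvector of $D$ for the eigenvalue near $\lambda_z$. Substituting (6) into $Da_g=0$ gives

$$e_z^Ta_g=\delta(1-\lambda_z)\xi_z/\lambda_z+O(\delta^2).$$

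Similarly, the component of $x_z$ in $E$ is

$$\delta(1-\lambda_z)(D_E-\lambda_zI)^{-1}D_z^0a_\ell+O(\delta^2).$$

Therefore

$$a_g^Tx_z=\delta\,\frac{1-\lambda_z}{\lambda_z}\Big(\xi_z-\alpha_z+\frac{\nu\beta_z}{\mu-\lambda_z}\Big)+O(\delta^2).$$

Choose the $\lambda_z$ so close to $\mu$ that every bracket is nonzero. Then $a_g^Tx_z\ne0$ for small $\delta\neq0$. The other two eigenvectors are $a_g$ and $\nu e_1+\mu e_2+O(\delta)$, and neither is orthogonal to $a_g$. Thus $\Delta\ne0$.

*The numbers $\eta_v$.* As $\delta\to0$, we have $\eta_u\to2$ and $\eta_\ell\to1-3\theta$. For $z\in Z$, the identity $e_z^TU_z=e_z^T$ holds for all $\delta$, so

$$\eta_z=e_z^Ta_g+\delta a_\ell^TU_za_g=\delta\xi_z/\lambda_z+O(\delta^2)\ne0 .$$

For any other $v\in G_1$, we have $t_v=0$, and the row $a_v$ is still free. The vector $U_va_g$ tends to $e_1$ or $P_ue_1$, so it is nonzero. Taking $a_v=U_va_g$ gives $\eta_v\ne0$. Hence $t$ is balanced. ∎

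**Proposition 2.5.** *For almost every $A$, balanced vectors exist, and those with $\Delta(A,t)\ne0$ are dense among them.*

*Proof.* Express $t$ and $\eta$ through $(A,\gamma)$ by (5). For large $N$, the function

$$R(A,\gamma)=\Big(\prod_{v\in G}\eta_v\Big)^N\Delta(A,t)$$

is a polynomial divisible by $\prod_v\eta_v$. Balanced vectors with $\Delta\ne0$ correspond exactly to solutions of

$$a_{g_i}=\sum_{v\in G_i}w(g_i,v)\gamma_va_v\qquad(1\le i\le c) \tag{7}$$

with $R\ne0$. Lemmas 2.3 and 2.4 supply one such solution.

Select $d$ vertices in each $G_i$. Perturb the rows in $G$ slightly and redefine the hub rows by (7). In this way we may assume that, in our solution, the selected rows form a basis for each $i$.

Whenever they do, (7) determines the $cd$ selected coordinates of $\gamma$. They are affine functions of the remaining coordinates $\gamma'$, with coefficients rational in $A$. After this substitution, $R$ is a polynomial in $\gamma'$ whose coefficients are rational in $A$ and not all identically zero. For almost every $A$, it is therefore a nonzero polynomial in $\gamma'$, and so it is nonzero on a dense set. ∎

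**Theorem 2.6.** *Let a weighted tree have a family of $c$ hubs. For almost every $A$, the following statements hold.*

1. *There are real parameters with $P^{\lceil d/c\rceil}=0$.*
2. *If $c=1$, every monic real polynomial of degree $d$ is the characteristic polynomial of $P$ for some real parameters.*
3. *If $A$ has a balanced vector with positive entries, the parameters in statements 1 and 2 can be taken positive.*

*Proof.* For almost every $A$, the rows in each $G_i$ span $\mathbb R^d$. Proposition 2.5 gives a balanced $t^0$ with $\Delta(A,t^0)\ne0$. By density, $t^0$ can be taken positive under the hypothesis of statement 3. Now apply Lemmas 2.2 and 2.1. ∎

**Corollary 2.7.** *Let a weighted tree have height at least two and $k\ge d+1$ vertices. For almost every $A$, every monic real polynomial of degree $d$ is the characteristic polynomial of $P$ for some real parameters. In particular, the minimum of $\rho(P)$ over real parameters is zero.*

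*Proof.* The root alone is a family of hubs. ∎

## 3. Positive Parameters

By Theorem 2.6, it remains to find a positive balanced vector. The parent of a leaf can help, because a long enough step at the parent may reverse the sign of $\eta_\ell$.

**Definition 3.** A *twig below $g$* is a pair $(u,\ell)$ consisting of a leaf $\ell$ and its parent $u$, with $g\prec u$. It is *acute* if

$$(a_g^Ta_u)(a_u^Ta_\ell)(a_\ell^Ta_g)>0 .$$

Twigs are *separated* if their vertices $u$ are pairwise incomparable.

**Lemma 3.1.** *Suppose that any $d$ rows of $A$ are independent and that no two rows are orthogonal. If each hub has $d+1$ separated acute twigs below it, then there is a balanced vector with positive entries.*

*Proof.* The parameters outside $G$ are unconstrained, and the sets $G_i$ can be treated separately. Fix $g=g_i$, with twigs $(u_j,\ell_j)$ for $0\le j\le d$. There is a relation $\sum_jz_ja_{\ell_j}=0$ with every $z_j\ne0$.

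First set all parameters in $G_i$ to zero, except those at the $u_j$. Then

$$\eta_{\ell_j}=a_{\ell_j}^Ta_g-t_{u_j}(a_{\ell_j}^Ta_{u_j})(a_{u_j}^Ta_g).$$

Since the twig is acute, this takes both signs as $t_{u_j}$ ranges over $(0,\infty)$. Choose $t_{u_j}>0$ so that $\eta_{\ell_j}$ has the sign of $z_j$.

Each $\eta_v$ is a polynomial in $t$ that is nonzero at $t=0$. A small perturbation therefore makes all $t_v$ positive and all $\eta_v$ nonzero, without changing the signs just chosen.

No $\eta_v$ depends on the parameter of a leaf, so we may choose the $t_{\ell_j}$ again. Write

$$a_g-\sum_{v\in G_i\setminus\{\ell_0,\dots,\ell_d\}}w(g,v)t_v\eta_va_v=\sum_jy_ja_{\ell_j},$$

and put

$$t_{\ell_j}=\frac{y_j+Mz_j}{w(g,\ell_j)\,\eta_{\ell_j}}.$$

These numbers are positive for large $M$, and (4) gives $D_ga_g=0$. ∎

**Lemma 3.2.** *Let $a\in\mathbb R^d$ be nonzero, and write $\phi(x,y)=(a^Tx)(x^Ty)(y^Ta)$.*

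1. *Among any $d+1$ vectors not orthogonal to $a$, there are two with $\phi>0$.*
2. *If $x,y$ are independent with law $N(0,\Lambda)$, where $\Lambda$ is positive definite, then $\phi(x,y)>0$ with probability at least $1/4$.*

*Proof.* For statement 1, change signs so that $a^Tx_j>0$ for each of the vectors $x_j$. This does not affect $\phi$. Suppose that $x_i^Tx_j\le0$ for all $i\ne j$. A linear dependence can be written as

$$\sum_{j\in J}y_jx_j=\sum_{j\in J'}y_jx_j,$$

with all $y_j>0$ and with $J,J'$ disjoint and not both empty. The inner product of the two sides is at most zero, so both sides vanish. Taking the inner product with $a$ gives a contradiction.

For statement 2, recall that the product of two centered jointly Gaussian variables with nonzero covariance has the sign of that covariance with probability at least $1/2$. The variables $a^Tx$ and $a^T\Lambda x$ have covariance $a^T\Lambda^2a>0$. So they have the same sign with probability at least $1/2$. Given $x$, the variables $x^Ty$ and $y^Ta$ have covariance $a^T\Lambda x$. So their product has that sign with conditional probability at least $1/2$. ∎

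**Theorem 3.3.** *Let $T$ be a complete binary tree with $k=2^{h+1}-1\ge64d$ vertices and any fixed weights. There are positive parameters with*

$$P^{\lceil128d^2/k\rceil}=0$$

*in each of the following cases:*

1. *for almost every $A$ with positive entries;*
2. *for almost every $A$, after a suitable permutation of its rows;*
3. *with probability at least $1-de^{-d}$, if the rows are independent with law $N(0,\Lambda)$, for any positive definite $\Lambda$.*

*Proof.* A vertex at depth $j\le h-2$ has $2^{h-1-j}$ separated twigs below it. Let $j$ be the largest depth for which this number is at least $16d$. Then $2^j>k/(128d)$. Take $c=\min(d,2^j)$ vertices at depth $j$ as hubs, so that $\lceil d/c\rceil\le\lceil128d^2/k\rceil$. By Theorem 2.6 and Lemma 3.1, it suffices to find $d+1$ separated acute twigs below each hub.

In case 1, every twig is acute.

In case 2, assign any rows to the hubs. Then fill $d+1$ separated twigs below each hub, one at a time, using Lemma 3.2(1). This uses $c(2d+3)$ rows in all. Since $k\ge32cd$, at least $d+1$ unused rows remain at every step. The exceptional null sets for the finitely many permutations have a null union.

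In case 3, condition on the row of a hub. Its separated twigs are acute independently, each with probability at least $1/4$. By Chernoff's inequality, the probability that at most $d$ of $16d$ twigs are acute is at most $e^{-9d/8}$. Now sum over the $c\le d$ hubs. ∎

## 4. A Lower Bound on the Number of Iterations

The bound in this section uses only the representation (2). We need three standard facts about semialgebraic sets [1, Chapters 2 and 9]:

- Such a set is a finite union of smooth manifolds.
- Projection does not increase its dimension.
- Its dimension is at most that of its projection plus the largest dimension of a fiber.

**Lemma 4.1.** *For every real $k\times k$ matrix $B$, the set*

$$\{A\in\mathbb R^{k\times d}:(I-A^TBA)^m=0\}$$

*is empty or has codimension at least $d^2/(2m)$.*

*Proof.* Split the set into finitely many smooth manifolds, on each of which $P=I-A^TBA$ has a fixed Jordan form. Fix a point $A$ of one of them. The matrix $K=A^TBA=I-P$ is invertible.

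The tangent space at $P$ to its conjugacy class consists of the commutators $XP-PX$. So for every $Z$ commuting with $P$, the functional

$$\varphi_Z(\dot A)=\operatorname{tr}\big(Z(\dot A^TBA+A^TB\dot A)\big)$$

vanishes on the tangent space of our manifold at $A$. We will find at least $d^2/(2m)$ independent functionals of this kind.

Write $\mathbb R^d=V_1\oplus\dots\oplus V_n$, where $P$ acts on $V_i$ as one Jordan block of size $m_i\le m$. Let $\mathcal Z$ be the space of matrices that commute with $P$ and map each $V_j$ into $V_1+\dots+V_j$. The maps $V_j\to V_i$ commuting with $P$ form a space of dimension $\min(m_i,m_j)$. Hence

$$\dim\mathcal Z=\sum_{i\le j}\min(m_i,m_j)\ge\frac12\sum_{i,j}\frac{m_im_j}{m}=\frac{d^2}{2m}.$$

Every element of $\mathcal Z$ is block triangular, and its diagonal blocks are real polynomials in nilpotent matrices. So all its eigenvalues are real.

Suppose that $Z\in\mathcal Z$ and $\varphi_Z=0$. Put $Y=KZ=ZK\in\mathcal Z$. Taking $\dot A=AX$ gives $\operatorname{tr}((Y+Y^T)X)=0$ for every $X$. Thus $Y$ is skew-symmetric and has real eigenvalues, so $Y=0$ and $Z=0$. Therefore $Z\mapsto\varphi_Z$ is injective on $\mathcal Z$. ∎

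**Theorem 4.2.** *Let $T$ be any rooted tree. For almost every $A$, all weights and all real parameters satisfy*

$$P^m=0\quad\Longrightarrow\quad m\ge\frac{d^2}{2p(T)}\ge\frac{d^2}{2k(h+1)} .$$

*Proof.* Let $m<d^2/(2p(T))$. By Lemma 4.1, the set of pairs $(B,A)$ with $B\in\mathcal B_T$ and $(I-A^TBA)^m=0$ has dimension at most

$$p(T)+kd-\frac{d^2}{2m}<kd.$$

Its projection to the variable $A$ has measure zero. By (2), this projection contains every $A$ for which some weights and parameters give $P^m=0$. ∎

**Corollary 4.3.** *Fix the weights, and let $m^*(A)$ be the least $m$ for which some real parameters give $P^m=0$. The following bounds hold for almost every $A$.*

1. *If the root has $c\le d$ children, each of which has exactly $d$ children, all leaves, then*
$$\frac d{9c}\le m^*(A)\le\Big\lceil \frac dc\Big\rceil .$$
2. *On a complete binary tree with $k\ge64d$,*
$$\frac{d^2}{2k\log_2(k+1)}\le m^*(A)\le\Big\lceil\frac{128d^2}{k}\Big\rceil .$$

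*Proof.* In the first case, $p(T)=1+2c+3cd\le 9cd/2$. In the second, $h+1=\log_2(k+1)$. So Theorem 4.2 gives both lower bounds.

For the first upper bound, use Corollary 2.7 if $c=1$. Otherwise use Theorem 2.6 with the children of the root as hubs. For the second, use Theorem 2.6 with the hubs from the proof of Theorem 3.3. ∎

We do not know whether $p(T)$ can be replaced by $O(k)$ in Theorem 4.2. In particular, the theorem gives no information for a path.

We next show that both hypotheses of Corollary 2.7 are needed.

**Proposition 4.4.**

1. *If $h=1$ and $k\le d^2/12$, then for almost every $A$, no real parameters make $P$ nilpotent.*
2. *If $k=d$ and the weighted tree has at least two leaves, then for a nonempty open set of matrices $A$, no real parameters make $P$ nilpotent.*

*Proof.* For statement 1, we have $P=D_rP_r$ with both factors symmetric, so $P^TP_r=P_rP$. Suppose that $P^m=0$ and $P^{m-1}x\ne0$, with $m\ge4$. For $i,j\ge m-2$,

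$$(P^ix)^TP_r(P^jx)=x^TP_rP^{i+j}x=0 .$$

So the quadratic form of $P_r$ vanishes on the plane spanned by $P^{m-2}x$ and $P^{m-1}x$. This plane meets $a_r^\perp$ in a nonzero vector, and the form is positive there. This contradiction shows that a nilpotent $P$ must satisfy $P^3=0$. Since $p(T)=2k-1$, Theorem 4.2 then requires $k>d^2/12$.

For statement 2, let $A$ be invertible and suppose that $P$ is nilpotent. By (2), all $t_v$ are nonzero, and

$$M=(I-P)^{-1}-I=A^{-1}(X+LW^{-1}-AA^T)A^{-T},$$

where $X=(W\Theta)^{-1}$ is diagonal. The matrix $M$ is nilpotent, so $\operatorname{tr}M^2=0$. Its symmetric and skew-symmetric parts therefore have equal Frobenius norms.

Now regard $X$ as an arbitrary real diagonal matrix. The norm of the skew-symmetric part is independent of $X$ and continuous in $A$. The minimum over $X$ of the norm of the symmetric part is also continuous in $A$.

Choose an invertible $A$ whose rows are pairwise orthogonal, except for one pair of leaves. Then $L=0$ and $AA^T$ is not diagonal. The first quantity is zero and the second is positive. So the two parts cannot have equal norms for any nearby matrix. ∎

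## 5. Admissible Parameters

Fix $A_1\in\mathbb R^{k\times d}$ of rank $d$ with no zero row. Let $\Pi$ be the orthogonal projection onto a uniformly random subspace of dimension $j=\lfloor d/2\rfloor$. For $0<\varepsilon\le1$, put

$$\Sigma=\varepsilon\Pi+(I-\Pi),\qquad A_\varepsilon=A_1\Sigma .$$

If $A_1$ has orthonormal columns, then $A_\varepsilon$ has condition number exactly $1/\varepsilon$.

We will see that a fast iteration with $\|P\|\le1$ must approximately encode $\Pi$ in the matrix $B$ of (2). When $p(T)$ is small, $B$ has too few entries to do so.

For $B\in\mathcal B_T$, put $\Psi=A_1^TBA_1$. When $\Psi$ is invertible, put $H=\Psi^{-1}+\Psi^{-T}$. Call $\Pi$ *$s$-exceptional* if some such $B$ satisfies

$$H\ge I-\Pi,\qquad \operatorname{tr}(\Pi H)\le s^2d. \tag{8}$$

We use the following form of Warren's theorem [12, Theorem 6.2.1]. If $N\ge p\ge2$, then $N$ real polynomials of degree at most $D$ in $p$ variables have at most $(50DN/p)^p$ sign patterns in $\{-,0,+\}^N$.

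**Lemma 5.1.** *There is an absolute constant $s_0>0$ with the following property. If $p=p(T)\le d^2/20$ and $s=s_0d^{-60p/d^2}$, then $\Pi$ is $s$-exceptional with probability at most $e^{-d^2}$.*

*Proof.* Take $s_0\le1/1740$. We cover the exceptional projections by small balls and then bound the probability of each ball.

Suppose that (8) holds, and put $R=s(sI+H)^{-1}$. Then

$$0\le R\le I,\qquad R\le s(sI+I-\Pi)^{-1},\qquad I-R\le H/s .$$

It follows that

$$\|R-\Pi\|_F^2\le\operatorname{tr}\big(R(I-\Pi)\big)+\operatorname{tr}\big((I-R)\Pi\big)\le2sd. \tag{9}$$

We can also write $R=s\Psi Q^{-1}\Psi^T$, where $Q=s\Psi^T\Psi+\Psi+\Psi^T$ is positive definite. Put $J=\lceil d/s\rceil$. The functions

$$(\det Q)\,(R_{\alpha\beta}-i/J),\qquad 1\le\alpha,\beta\le d,\quad i\in\mathbb Z,\quad |i|\le J,$$

are polynomials of degree at most $2d$ in the $p$ entries of $B$. Their number lies between $p$ and $5d^3/s$. Since $p\ge d$, they have at most $(500d^3/s)^p$ sign patterns.

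The entries of $R$ lie in $[-1,1]$. So two such matrices with the same sign pattern differ by at most $d/J\le s$ in Frobenius norm. By (9), the corresponding projections differ by at most $2\sqrt{2sd}+s\le4\sqrt{sd}$. Thus at most $(500d^3/s)^p$ balls of radius $4\sqrt{sd}$, centered at projections of rank $j$, cover all exceptional projections.

Let $\Pi'$ be one of the centers. Realize $\Pi$ as the projection onto the range of a $d\times j$ standard Gaussian matrix $X$. Then $\Pi$ is independent of $\|X\|$. Since $\mathbb E\|X\|\le2\sqrt d$, we have $\|X\|\le4\sqrt d$ with probability at least $1/2$. If this happens and $\Pi$ lies in the ball, then

$$\|(I-\Pi')X\|_F^2\le\|(I-\Pi')\Pi\|_F^2\,\|X\|^2=\tfrac12\|\Pi-\Pi'\|_F^2\,\|X\|^2\le128sd^2 .$$

The left side is a chi-square variable with $q=j(d-j)\ge d^2/5$ degrees of freedom. The Chernoff bound $\Pr(\chi_q^2\le x)\le(ex/q)^{q/2}$ shows that the ball has probability at most $2(1740s)^{d^2/10}$.

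The total probability is therefore at most

$$2\Big(\frac{500d^3}s\Big)^p(1740s)^{d^2/10}\le2d^{3p}\big(500\cdot1740^2s\big)^{d^2/20}=2\big(500\cdot1740^2s_0\big)^{d^2/20}.$$

This is at most $e^{-d^2}$ if $s_0$ is small enough. ∎

**Theorem 5.2.** *There is an absolute constant $C_0$ with the following property. Suppose that $p=p(T)\le d^2/20$. With probability at least $1-e^{-d^2}$, the iteration matrix for $A_\varepsilon$ satisfies*

$$\|P\|\le1\quad\Longrightarrow\quad\rho(P)\ge1-C_0\,d^{120p/d^2}\,\varepsilon^2$$

*simultaneously for all $\varepsilon\in(0,1]$, all weights and all real parameters. In particular, the bound holds for all admissible parameters, for every choice of subnetworks.*

*Proof.* Take $s$ from Lemma 5.1, and suppose that $\Pi$ is not $s$-exceptional. We may assume that $\rho(P)<1$. By (2), $K=I-P=\Sigma\Psi\Sigma$ for some $B\in\mathcal B_T$, and $K$ is invertible.

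The inequality $\|P\|\le1$ says that $K+K^T\ge K^TK$. Hence

$$\Sigma^{-1}H\Sigma^{-1}=K^{-1}+K^{-T}\ge I,$$

so $H\ge\Sigma^2\ge I-\Pi$. The second condition in (8) must therefore fail. Every eigenvalue of $K$ has modulus at least $1-\rho(P)$, so

$$\frac{s^2d}{\varepsilon^2}<\frac{\operatorname{tr}(\Pi H)}{\varepsilon^2}\le\operatorname{tr}(\Sigma^{-2}H)=2\operatorname{tr}K^{-1}\le\frac{2d}{1-\rho(P)} .$$

This proves the theorem with $C_0=2/s_0^2$. ∎

**Remark 5.3.** The factor $d^{120p/d^2}$ is at most $d^6$, and it is bounded when $p=O(d^2/\log d)$.

The exponent of $\varepsilon$ is sharp, and it is already attained with all $\omega_v=1$. In that case, Pythagoras' theorem and the Cauchy–Schwarz inequality give, for $v\preceq\ell$,

$$\|x\|^2-\|P_\ell U_\ell x\|^2\ge\frac{\|x-P_vU_vx\|^2}{h+1}\ge\frac{(a_v^Tx)^2}{(h+1)\|a_v\|^2}.$$

Some $v$ satisfies $(a_v^Tx)^2/\|a_v\|^2\ge\|Ax\|^2/\|A\|_F^2\ge\|x\|^2/(d\kappa^2)$. Averaging over the leaves yields

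$$\|P\|^2\le1-\frac{\min_\ell w_\ell}{(h+1)\,d\,\kappa^2}.$$

For binary trees, we can now locate, up to a factor $O(\log d)$, the number of equations at which admissibility stops being an obstacle.

**Corollary 5.4.** *Let $T$ be a complete binary tree with any fixed weights.*

1. *Suppose that $k\ge64d$ and $k\log_2(k+1)\le d^2/20$. Let $A_1$ be standard Gaussian and independent of $\Pi$, and fix $\varepsilon\in(0,1]$. With probability at least $1-de^{-d}-e^{-d^2}$, some positive parameters give $\rho(P)=0$ for $A_\varepsilon$, while all admissible parameters give $\rho(P)\ge1-C_0d^6\varepsilon^2$.*
2. *Suppose that $k>256d^2$. In each case of Theorem 3.3, there are subnetworks and positive admissible parameters with $P=0$. In the Gaussian case, the probability is at least $1-2de^{-d}$.*

*Proof.* For statement 1, apply Theorem 5.2 conditionally on $A_1$. Apply Theorem 3.3 conditionally on $\Pi$, with $\Lambda=\Sigma^2$.

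For statement 2, take the two subtrees below the root as the subnetworks, as in the experiments of [2]. Each has at least $128d^2$ vertices, so Theorem 3.3 makes its iteration matrix zero. Any $\omega_r\in(0,2)$ completes the choice. ∎

## 6. An Example

We end with a case of $k=d+1$ that can be checked by hand. Let the root $r$ have one child $u$, and let $u$ have two leaves $\ell_\pm$, each of weight $1/2$. For $0<\varepsilon\le1$, use the following rows and parameters.

| Vertex | Row $a_v^T$ | Parameter $\omega_v$ |
|---|---|---|
| $r$ | $(1,\,0,\,0)$ | $1$ |
| $u$ | $(1,\,\varepsilon,\,0)$ | $(3+3\varepsilon^2)/(2+3\varepsilon^2)$ |
| $\ell_\pm$ | $(1,\,2\varepsilon,\,\pm\varepsilon)$ | $5+\varepsilon^{-2}$ |

The condition number has order $1/\varepsilon$, and only the leaves have parameters above 2. With $f=(1,2\varepsilon,0)^T$, we have

$$D_u=I-\varepsilon^{-2}ff^T-e_3e_3^T,\qquad P_uP_re_2=\frac{(-3\varepsilon,\,2,\,0)^T}{2+3\varepsilon^2}.$$

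Also $P_re_1=0$ and $P_uP_re_3=e_3$. Hence

$$P=D_uP_uP_r=-\frac{1+3\varepsilon^2}{\varepsilon(2+3\varepsilon^2)}\,e_1e_2^T,\qquad P^2=0 .$$

Every consistent system with this matrix is solved in two iterations, although the first iteration can enlarge the error by a factor of order $1/\varepsilon$.

Large parameters are unavoidable here. If all $|\omega_v|$ stay bounded as $\varepsilon\to0$, then so does the matrix $B$ in (2). Two columns of $A$ are multiples of $\varepsilon$, so $\det(I-P)=O(\varepsilon^4)$. It follows that $\rho(P)\ge1-O(\varepsilon^{4/3})$.
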